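\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Loss, Not Depth, Governs the Out-of-Distribution\\ Generalization of Chain-of-Thought Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
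A model trained only on isolated reasoning steps can solve a $T$-step task by composing them. Liang, Yuan and Zhou bound its final-task cross-entropy by $Bk/\log2$ times the best summed step risk, plus an estimation term of order $T\Rad_{nT}$. Here $n$ is the number of samples per step, $k$ the number of tokens per step, $B$ the range of the loss, and $\Rad_s$ the Rademacher complexity at sample size $s$. We improve both terms. Marginalizing over chains lowers the coefficient to $k$. A half-sampling learner replaces the depth $T$ in the estimation term by any bound $a$ on the best total loss, for every class whose worst-case Rademacher complexity tends to zero. When $k\Rad_s\le(d/s)^{1/p}$ with $p\ge2$, the minimax final-task risk is
\[
a+\Theta\big(a^{1-1/p}(d/n)^{1/p}+d/n\big),
\]
with no dependence on $T$ and no logarithmic factor. Under a shift with pooled density ratio $\rho$, the minimax risk is $\rho$ times this quantity. If the shift is controlled only through the discrepancy of the class, every learner can be forced to pay $\Omega(\min\{1,T^{1-1/p}(d/n)^{1/p}\})$, even when the discrepancy and the best loss are both zero. For Transformer decoders, the estimation term $\widetilde{\mathcal O}(k\sqrt{T/n})$ becomes $\widetilde{\mathcal O}(\sqrt{a/n}+1/n)$, where the hidden factors involve neither $T$ nor $n$.
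\end{abstract}

\section{Introduction}

Chain-of-Thought (CoT) reasoning lets a language model reach an answer through a sequence of short intermediate steps~\cite{wei}. Each step may be familiar from training even when the whole chain is new. This makes CoT a natural route to out-of-distribution (OOD) generalization, provided that the cost of learning the steps does not build up along the chain.

When complete chains are observed and some hypothesis reproduces them exactly, the sample complexity is known to be independent of the chain length~\cite{hmm,li,alm}. Liang, Yuan and Zhou~\cite{lyz} study a setting with neither property. Their learner sees $n$ independent examples of each of the $T$ steps, its predictions are probabilistic, and its class $\Psi$ may be misspecified. They prove that the empirical risk minimizer (ERM) has final-task risk at most
\begin{equation}\label{eq:lyz}
\frac{Bk}{\log 2}\Big[\min_{\psi\in\Psi}\sum_{i=1}^TR_{\D_i}(\psi)+4T\Rad_{nT}(\F)+6B\sqrt{\frac{2T\log(4/\delta)}{n}}\Big]
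\end{equation}
with probability $1-\delta$, where $R_{\D_i}$ is the risk of step $i$ and $\F$ is the loss class. If $\Rad_s(\F)$ decays like $s^{-1/2}$, the estimation term is of order $k\sqrt{T/n}$. For richer classes it is close to linear in $T$. Their lower bound of order $\sqrt{T/n}$ concerns the ERM alone, on an instance whose summed risk is of order $T$. This leaves the following question.

\begin{center}
\emph{What is the best final-task guarantee that any learner can obtain from atomic step data,\\ and when must it depend on the reasoning depth?}
\end{center}

\paragraph{Contributions}
First, we give a learner and a decoder whose final-task risk is at most
\begin{equation}\label{eq:ours}
k\min_{\psi\in\Psi}\sum_{i=1}^TR_{\D_i}(\psi)+\mathcal O\Big(k\tau\,\Rad_{n\tau}(\F)+\sqrt{\frac{B\tau\log(4/\delta)}{n}}\Big).
\end{equation}
Here $\tau$ is any upper bound on the first term such that $n\tau$ is an integer above a threshold set by the class and $\delta$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:ood}). The risk never exceeds $B$, so the first term is below $B$ whenever either bound is informative. The quantity $\tau$ that takes the place of $T$ therefore does not grow with the depth.

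Second, we prove a lower bound for all learners. It matches the coefficient $k$ exactly, and it matches the estimation term up to constants for every polynomial complexity profile (Theorem~\ref{thm:minimax}).

Third, we determine when distribution shift brings the depth back. A bounded pooled density ratio preserves the depth-free rate (Corollary~\ref{cor:shift}). Under the discrepancy condition of~\cite{lyz}, the term $T\Rad_{nT}$ is unavoidable for every learner (Theorem~\ref{thm:disc}).

Fourth, we specialize to Next-Token Prediction (NTP). The block length then enters the estimation term only through a logarithm. If some Transformer in the class predicts the steps with a margin, the entire bound is $\mathcal O(1/n)$ at every depth (Theorem~\ref{thm:ntp}).

\section{Preliminaries}

\paragraph{Problem Setting}
We use the model of~\cite{lyz}. The vocabulary $\V$ is finite, of size $n_v$. A state is a window $z\in\V^m$, and a step produces a block in $\Y=\V^k$, where $k\le m$. A task $\D$ draws a prompt $z_0$, and a ground-truth rule maps each state $z_{i-1}$ to a block $\Delta z_i$. The next state is $z_i=z_{i-1}[k{+}1:m]\oplus\Delta z_i$, and $\Delta z_T$ is the answer. We call a pair $(z,y)\in\V^m\times\Y$ a \emph{record} and write $\D_i$ for the law of $(z_{i-1},\Delta z_i)$. The training data are mutually independent samples $S_i\sim\D_i^n$ for $i=1,\dots,T$, with $n\ge3$.

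A predictor $\psi\in\Psi$ maps a state to $k$ distributions over $\V$, its columns. Greedy decoding runs $\psi$ for $T-1$ steps, taking the argmax of each column, and returns the columns of step $T$. This defines $F_\psi(z_0)$. For a map $F$ from prompts to $k$ columns, and for the loss $\mathfrak L$ of Assumption~\ref{ass:loss}, put
\[
R_\D(F)=\E\,\mathfrak L(F(z_0),\Delta z_T),\qquad R_{\D_i}(\psi)=\E\,\mathfrak L(\psi(z_{i-1}),\Delta z_i).
\]
A \emph{kernel} $q$ assigns to each state $z$ a distribution $q(z)=q(\cdot\mid z)$ on $\Y$. The kernel $q_\psi$ is the product of the columns of $\psi$.

\paragraph{Notations}
The symbol $\oplus$ denotes concatenation, $\mathcal P(\Y)$ is the set of distributions on $\Y$, and $e_y$ is the point mass at $y$. Logarithms are natural. For a class $\mathcal G$ of functions of a record, and independent uniform signs $\sigma_j$, let
\[
\Rad_s(\mathcal G)=\max_{x_1,\dots,x_s}\E_\sigma\sup_{f\in\mathcal G}\frac1s\sum_{j=1}^s\sigma_jf(x_j),
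\]
where the maximum is over all sequences of $s$ records. We assume that minima over $\Psi$ are attained. Otherwise one passes to the closure of $\Psi$, which changes no infimum and no complexity.

\section{Theoretical Analysis: Depth-Free Bounds for OOD Tasks}

Section~\ref{sec:decomp} reduces the final-task risk to a summed block loss. Section~\ref{sec:rad} shows how to learn with respect to that loss, and Section~\ref{sec:lower} gives the lower bounds.

\begin{assumption}[Clipped Cross-Entropy~\cite{lyz}]\label{ass:loss}
Fix $\epsilon\in(0,1/4)$ and let $B=\log(1/\epsilon)$. For columns $\mu_1,\dots,\mu_k$ and a block $y$, the loss is
$\mathfrak L((\mu_j)_j,y)=\frac1k\sum_{j=1}^k-\log\max\{\mu_j(y_j),\epsilon\}$.
The loss class $\F$ consists of the functions $f_\psi(z,y)=\mathfrak L(\psi(z),y)$, $\psi\in\Psi$.
\end{assumption}

\begin{definition}[Block Loss]\label{def:block}
For $\mu\in\mathcal P(\Y)$, let $\phi(\mu)\in[0,B]^\Y$ have coordinates $\phi_y(\mu)=-\log\max\{\mu(y),\epsilon\}$. Write $\phi_\psi(z,y)=\phi_y(q_\psi(z))$, and define
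\[
J(q)=\sum_{i=1}^T\E_{(z,y)\sim\D_i}\,\phi_y(q(z)),\qquad A=\min_{\psi\in\Psi}J(q_\psi),\qquad r_s=\Rad_s(\{\phi_\psi:\psi\in\Psi\}).
\]
\end{definition}

We have $\phi_\psi=\min\{B,kf_\psi\}$. Composition with a $k$-Lipschitz map multiplies Rademacher complexity by at most $k$~\cite[Lemma~26.9]{ssbd}, so
\begin{equation}\label{eq:compare}
A\le k\min_{\psi\in\Psi}\sum_{i=1}^TR_{\D_i}(\psi),\qquad r_s\le k\,\Rad_s(\F).
\end{equation}

\subsection{Error Decomposition via Marginal Decoding}\label{sec:decomp}

Given a kernel $q$ and a prompt $z_0$, run the chain with every block sampled from $q$. The \emph{marginal decoder} $\overline F_q(z_0)$ returns the $k$ token marginals of the $T$-th block. The \emph{greedy decoder} $F_q$ is $F_\psi$ for the predictor $\psi$ whose columns are the token marginals of $q$.

\begin{theorem}[Error Decomposition]\label{thm:decomp}
Under Assumption~\ref{ass:loss}, every kernel $q$ satisfies
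\[
R_\D(\overline F_q)\le J(q),\qquad R_\D(F_q)\le\frac{B}{\log2}\,J(q).
\]
In particular, $R_\D(\overline F_{q_\psi})\le k\sum_{i=1}^TR_{\D_i}(\psi)$ for every $\psi$.
\end{theorem}

\begin{remark}[Implications of Theorem~\ref{thm:decomp}]
The second inequality is the first-error argument of~\cite{lyz}, stated for kernels. The first is a clipped version of the chain-rule argument for log loss, as used in~\cite{dmm}. Every bound on $J$ below thus applies to both decoders, and the factor $B/\log2$ is the price of the argmax. Marginal decoding is the limit of self-consistency~\cite{wang}. Since the token loss is $1/\epsilon$-Lipschitz, using the answer frequencies of $K$ sampled chains adds at most $1/(2\epsilon\sqrt K)$ to the expected loss, at any depth.
\end{remark}

\subsection{Bounds via Half-Sampling}\label{sec:rad}

The term $T\Rad_{nT}$ in~\eqref{eq:lyz} pays for a uniform deviation over all $nT$ records. Yet the best predictor has total loss only about $nA$ on them. Our learner predicts with certainty where an ensemble is nearly unanimous, and pays for complexity only on the other records.

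The learner has one parameter $\eta\in(0,1]$. Put $\kappa=1+\eta$, $n_0=\lfloor n/3\rfloor$ and $M=n_0T$. From each $S_i$, take $n_0$ pairs of records and $n_0$ further records for validation. Denote the pairs by $(X_{j,+1},X_{j,-1})$, $j=1,\dots,M$. Let $\mathcal C\subset[0,B]^\Y$ be the convex hull of $\{\phi(\mu):\mu\in\mathcal P(\Y)\}$, which is compact.
\begin{enumerate}
\item \textbf{Half-sampling.} For each $\sigma\in\{\pm1\}^M$, let $\psi_\sigma\in\Psi$ minimize $\sum_j\phi_\psi(X_{j,\sigma_j})$. Ties are broken by a fixed rule that sees only these $M$ records. Average the loss vectors:
\[
\bar v(z)=\E_\sigma\,\phi(q_{\psi_\sigma}(z))\in\mathcal C.
\]
\item \textbf{Amplified matching.} For $v\in\mathcal C$, choose
\[
g(v)\in\arg\min_{g\in\mathcal C}\max_{y\in\Y}\,(g_y-\kappa v_y).
\]
Write $g(\bar v(z))$ as a finite convex combination of vectors $\phi(\mu)$, and draw $q(z)=\mu$ with these weights, independently for each state. Let $\nu$ be the law of the resulting kernel, so that $\E_{q\sim\nu}\phi(q(z))=g(\bar v(z))$.
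\item \textbf{Selection.} Let $\widehat J(q)$ be the sum of $\phi_y(q(z))$ over the validation records. Output one kernel $\widehat q$, drawn with probability proportional to $\nu(q)\,\kappa^{-\widehat J(q)/B}$.
\end{enumerate}
The output is a single kernel, shared by all steps.

\begin{theorem}[Depth-Free Oracle Inequality]\label{thm:main}
Let $\eta\in(0,1]$, and let $s\ge1$ be any integer with $r_s\le\eta/8$. Under Assumption~\ref{ass:loss}, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over the data and the draw of $\widehat q$,
\begin{equation}\label{eq:main}
J(\widehat q)\le(1+23\eta)A+\frac{40\,\eta s}{n}+\frac{300\,B\log(4/\delta)}{\eta n}.
\end{equation}
This holds for arbitrary laws $\D_1,\dots,\D_T$ on records and for any class of kernels $\{q_\psi\}$, whether or not they are products.
\end{theorem}

\begin{remark}[Implications of Theorem~\ref{thm:main}]
The class enters only through the sample size at which its complexity falls below $\eta/8$. For fixed $\eta$, the remainder is $\mathcal O(1/n)$ uniformly in $T$ whenever $r_s\to0$, however slowly. The proof is in Appendices~\ref{app:oob} and~\ref{app:main}. Its main step uses the fact that a prediction cannot have small loss on two different blocks. Together with the amplification by $\kappa>1$, this yields a credit of $\eta$ for each record that enters a Rademacher sum. The credit cancels every sum with more than $s$ terms.
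\end{remark}

Tuning $\eta$ gives~\eqref{eq:ours}, by~\eqref{eq:compare} and the following corollary.

\begin{corollary}[Generalization Bound for OOD Tasks]\label{cor:ood}
Let $\tau\ge A$ be such that $s=n\tau$ is an integer with $r_s\le1/8$ and $s\ge B\log(4/\delta)$. Take $\eta=\max\{8r_s,\sqrt{B\log(4/\delta)/s}\}$. With probability at least $1-\delta$,
\[
R_\D(\overline F_{\widehat q})\le A+363\max\Big\{8\tau\,r_{n\tau},\ \sqrt{\frac{B\tau\log(4/\delta)}{n}}\Big\},
\]
and $R_\D(F_{\widehat q})$ is at most $B/\log 2$ times the right-hand side.
\end{corollary}

Now suppose that the learner receives $n$ records from each of the laws $Q_1,\dots,Q_{T'}$, whose number need not equal the target depth. For a target task and $\rho>0$, the under-covered records are
\[
\mathcal N_\rho=\Big\{x:\ \sum_{i=1}^T\D_i(x)>\rho\sum_{i=1}^{T'}Q_i(x)\Big\}.
\]
We say that the target is \emph{$\rho$-covered} if $\mathcal N_\rho$ is empty. Only the pooled measures are compared, so a skill may be learned at one position and used at another.

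\begin{corollary}[Shift under Pooled Coverage]\label{cor:shift}
Let $U$ be the right-hand side of~\eqref{eq:main}, with $A$ computed under the training laws. With probability at least $1-\delta$, simultaneously for all target tasks of all depths and all $\rho>0$,
\[
R_\D(\overline F_{\widehat q})\le\rho\,U+B\Pr\big[(z_{i-1},\Delta z_i)\in\mathcal N_\rho\text{ for some }i\le T\big].
\]
\end{corollary}

\subsection{Tightness for All Learners}\label{sec:lower}

In the lower bounds, a learner is any randomized procedure that knows $\Psi$ and turns the training data into a map $\widehat F$ from prompts to columns. It need not use CoT. For $p\ge2$, put
\[
\mathcal E_p(a,d,n)=a^{1-1/p}\Big(\frac dn\Big)^{1/p}+\frac dn .
\]

\begin{theorem}[Minimax Final-Task Risk]\label{thm:minimax}
Fix $p\ge2$. There are constants $c,C>0$, depending only on $p$ and $\epsilon$, with the following properties. For $a\ge0$, $d\ge1$ and $\rho\ge1$, consider the conditions
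\begin{equation}\label{eq:family}
k\Rad_s(\F)\le(d/s)^{1/p}\ \text{ for all }s,\qquad k\min_{\psi\in\Psi}\sum_iR_{Q_i}(\psi)\le a,\qquad\text{the target is $\rho$-covered}.
\end{equation}
\begin{enumerate}
\item[(i)] Under~\eqref{eq:family}, the choice $\eta=\min\{1,(d/(na))^{1/p}\}$ gives
\[
\E R_\D(\overline F_{\widehat q})\le\rho\,\big(a+C\,\mathcal E_p(a,d,n)\big).
\]
\item[(ii)] Let $k\ge1$, $T=T'\ge2$, $d\ge12B^p$, $n\ge\rho d$ and $\rho a\le1/2$. There are a window length, a class $\Psi$ over three tokens, and a finite family of instances satisfying~\eqref{eq:family}, such that every learner has
\[
\E R_\D(\widehat F)\ge\rho\,\big(a+c\,\mathcal E_p(a,d,n)\big)
\]
on one of them. If the learner returns a greedy decoder $F_\psi$ with $\psi\in\Psi$, the lower bound is multiplied by $B/(2\log2)$. For $\rho=1$, the instances have $Q_i=\D_i$.
\end{enumerate}
\end{theorem}

\begin{remark}[Tightness of Corollary~\ref{cor:ood}]
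Take $\rho=1$. No coefficient smaller than $k$ is compatible with an estimation term that vanishes uniformly over these instances. Greedy decoding within the class needs a coefficient of order $Bk$, so the improvement requires a change of method. The construction giving $\Omega(\sqrt{T/n})$ in~\cite{lyz} has constant loss at every step. There $A$ is of order $T$, and $\sqrt{T/n}$ is of order $\sqrt{A/n}$.
\end{remark}

Liang, Yuan and Zhou measure shift by $\operatorname{disc}_\F(\D_i,Q_i)=\sup_\psi|R_{\D_i}(\psi)-R_{Q_i}(\psi)|$. Their Corollary~4 shows that~\eqref{eq:lyz} remains valid after $2\sum_i\operatorname{disc}_\F(\D_i,Q_i)$ is added inside the bracket. This form of the result has no depth-free analogue.

\begin{theorem}[Zero Discrepancy Does Not Remove the Depth]\label{thm:disc}
Let $k=1$, $T\ge1$, $p\ge2$ and $d\ge B^p$. For every $n$ there are a window length, a class with $\Rad_s(\F)\le(d/s)^{1/p}$ for all $s$, and a finite family of instances with the following properties. In each instance, $\operatorname{disc}_\F(\D_i,Q_i)=0$ for all $i\le T$, and one member of $\Psi$ has zero risk under every $Q_i$ and $\D_i$. Every learner has, on some instance,
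\[
\E R_\D(\widehat F)\ge\frac{\epsilon\log2}{4B}\,\min\Big\{1,\ T^{1-1/p}\Big(\frac dn\Big)^{1/p}\Big\}.
\]
\end{theorem}

\begin{remark}[Two Kinds of Shift]
For $k=1$ and fixed $\epsilon$, Theorem~\ref{thm:disc} matches \cite[Corollary~4]{lyz}. Take $p=2$, $d\ge12B^2$, $n\ge dT$ and zero best loss. The minimax risk is of order $d/n$ when the training and target step laws are equal. It is of order $\sqrt{dT/n}$ when they only assign equal risks to every member of the class.
\end{remark}

\section{Specific Analysis: Depth-Free Bounds for Next-Token Prediction}

We now evaluate the complexity for autoregressive models. Because Theorem~\ref{thm:main} allows any class of kernels, we can also lower the approximation term by enlarging the class.

\subsection{Problem Formulation}

A model $\psi$ now maps a context to a next-token distribution, and $q_\psi$ generates the $k$ tokens of a block one after another. Let $R^k_{\D_i}(\psi)$ be the expected clipped cross-entropy at step $i$, averaged over the $k$ tokens, each predicted from its true prefix. A token $t$ has \emph{margin $\gamma$} under a distribution $\mu$ if $\mu(t)\ge\mu(t')+\gamma$ for all $t'\ne t$. Let $E_i^\gamma(\psi)$ be the probability that some token of $\Delta z_i$ fails to have margin $\gamma$ given its true prefix. For $\gamma\in(0,1]$, define
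\[
A_\gamma=\inf_{\psi\in\Psi}\min\Big\{k\sum_{i=1}^TR^k_{\D_i}(\psi),\ B\sum_{i=1}^TE_i^\gamma(\psi)\Big\}.
\]

\begin{assumption}[Parameter Cover]\label{ass:cover}
There are $\Theta,\Lambda\ge1$ such that, for each $u>0$, some set of at most $(1+\Lambda/u)^\Theta$ models approximates every model of $\Psi$ to within $u$, in every next-token probability and at every context.
\end{assumption}

The derivation in \cite[Appendix~A.2]{lyz} provides such covers for the norm-bounded decoders considered there. With $L$ layers, $H$ heads and width $d_{\rm mod}$, the exponent $\Theta$ is the number of parameters, and $\log\Lambda=\mathcal O(L\log(2+Hm\,d_{\rm mod}))$ for fixed norm bounds.

\subsection{Main Theoretical Results}

\begin{theorem}[NTP Final-Task Risk]\label{thm:ntp}
Under Assumptions~\ref{ass:loss} and~\ref{ass:cover}, fix $\gamma\in(0,1]$, $\delta\in(0,1)$ and $a\ge\min\{A_\gamma,B\}$, and put
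\[
d_\delta=B^2\Theta\log\frac{ekn_v\Lambda}{\gamma\epsilon}+B\log\frac4\delta .
\]
There is a learner whose output satisfies, with probability at least $1-\delta$ and for a universal constant $C$,
\[
R_\D(\overline F_{\widehat q})\le A_\gamma+C\Big(\sqrt{\frac{a\,d_\delta}{n}}+\frac{d_\delta}{n}\Big).
\]
\end{theorem}

\subsection{Discussion of the Final Bound}

\paragraph{Depth and block length.}
The estimation term in \cite[Eq.~(5)]{lyz} is proportional to $k\sqrt T$ and to the Lipschitz constant $1/\epsilon$ of the loss. In Theorem~\ref{thm:ntp} the depth is absent, and the dependence on $k$ and $1/\epsilon$ is polylogarithmic. The choice $a=B$ is always allowed and requires no knowledge of the best loss.

\paragraph{The approximation term.}
A norm-bounded decoder has bounded logits, so its loss on each token is bounded away from zero. For a fixed architecture, the summed cross-entropy therefore grows linearly in $T$ even if every argmax is correct. The margin term avoids this. If some model has margin $\gamma$ on all true tokens, then $A_\gamma=0$, and the choice $a=0$ gives risk $\mathcal O(d_\delta/n)$ at every depth.

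\section{Further Related Work}

\paragraph{CoT Theoretical Analysis}
Joshi et al.~\cite{joshi} bounded the sample complexity of realizable learning from complete chains with a factor $\log T$. Hanneke, Mehalel and Moran~\cite{hmm} removed this factor, and Li~\cite{li} found the optimal rate. The closest algorithm to ours is that of Altabaa, Lafferty and Montasser~\cite{alm}, who obtain a length-independent rate by bagging consistent generators. These results concern zero-one error under realizability. For probabilistic models trained on complete trajectories, Foster, Block and Misra~\cite{fbm} give horizon-free guarantees under realizability, and \cite{rohatgi,xu} study misspecification. Doron-Arad, Mehalel and Mossel~\cite{dmm} reduce final-token learning in KL divergence to one-step learning at an accuracy $T$ times finer, and show that this is necessary for stochastic targets. Our benchmark includes the entropy of the chain, and the accuracy $\eta$ that we need does not depend on $T$. A coverage factor between atomic and composite tasks also appears in He et al.~\cite{he}.

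\paragraph{Small-Loss Bounds}
The form $\sqrt{ad/n}+d/n$ is familiar from classification. Mathiasen, Qian and Zhivotovskiy~\cite{mqz} attain it for VC classes, Hanneke and Shaeiri~\cite{hs} attain it by bagging, including for adversarially robust learning, and Li et al.~\cite{lhjg} give a multiclass version up to logarithms. For separable data with a margin, complexity at a single scale is known to suffice~\cite{ahhm}. For smooth real-valued losses, Srebro, Sridharan and Tewari~\cite{sst} bound the excess risk by $\widetilde{\mathcal O}(\sqrt{L^*}\,\Rad_N+\Rad_N^2)$, where $L^*$ is the best risk and $\Rad_N$ is the complexity of the predictors on $N$ samples. Applied to $N=nT$ pooled records, a bound of this form contributes $T\Rad_{nT}^2$. Even without its logarithms, this grows like $T^{1-2/p}$ when $\Rad_s\asymp s^{-1/p}$ and $p>2$. Theorem~\ref{thm:main} avoids this growth by evaluating the complexity at a sample size unrelated to $N$. It also requires no convexity or smoothness, both of which fail for the clipped loss.

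\paragraph{Techniques}
Bagging is due to Breiman~\cite{breiman}, and choosing one unit from each pair in a stratified sample goes back to McCarthy~\cite{mccarthy}. Larsen~\cite{larsen} proved that bagging is an optimal realizable learner. The leave-one-out view of bagging is used in~\cite{montasser,hs,alm}, and Gao and Qian~\cite{gq} study leave-one-out bounds for general bounded losses. Our passage to high probability adapts the forward and backward martingales of Aden-Ali et al.~\cite{acsz}. The matching step resembles the substitution step of Vovk's aggregating algorithm~\cite{vovk}, and the selection step uses Catoni's argument for a single draw from a Gibbs posterior~\cite{catoni}. The new ingredient in the upper bound is the out-of-bag inequality of Lemma~\ref{lem:oob}, with the amplification that produces it.

\section{Conclusion and Future Work}

When the training steps cover the target steps, the statistical cost of composing them is set by the total loss of the best predictor, and the number of steps plays no further role. We determined the leading coefficient exactly, and the estimation term up to constants for polynomial complexity profiles. When the two are related only through discrepancy, the depth dependence found in~\cite{lyz} is necessary for every learner.

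\paragraph{Limitations \& Future Work}
The results are statistical, and we report no experiments. The learner averages over exponentially many half-samples and returns a kernel outside $\Psi$, so an efficient version remains to be found. Our bounds use worst-case Rademacher complexity, whereas~\eqref{eq:lyz} also holds with the empirical one. The coefficient $k$ uses marginal decoding, and the optimal $\eta$ uses upper bounds on the best loss and the complexity. In the lower bounds, the class and the window length depend on the problem parameters, including $n$.

\begin{thebibliography}{99}\small
\bibitem{wei} J.~Wei et al. Chain-of-thought prompting elicits reasoning in large language models. \emph{NeurIPS}, 2022.
\bibitem{hmm} S.~Hanneke, I.~Mehalel, S.~Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end. arXiv:2604.12013, 2026.
\bibitem{li} Z.~Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
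\bibitem{alm} A.~Altabaa, J.~Lafferty, O.~Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
\bibitem{lyz} N.-J.~Liang, X.-T.~Yuan, P.~Zhou. Understanding the out-of-distribution generalization of chain-of-thought reasoning in LLMs. arXiv:2611.06438, 2026.
\bibitem{ssbd} S.~Shalev-Shwartz, S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{dmm} I.~Doron-Arad, I.~Mehalel, E.~Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.
\bibitem{wang} X.~Wang et al. Self-consistency improves chain of thought reasoning in language models. \emph{ICLR}, 2023.
\bibitem{joshi} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, N.~Srebro. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025.
\bibitem{fbm} D.~Foster, A.~Block, D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
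\bibitem{rohatgi} D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, D.~Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
\bibitem{xu} Y.~Xu, Y.~Yuan, R.~Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.
\bibitem{he} Y.~He, Y.~Li, Y.~Wang, E.~Vitercik. Compositional reasoning in language models under reinforcement learning post-training. arXiv:2609.19465, 2026.
\bibitem{mqz} M.~E.~Mathiasen, J.~Qian, N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{hs} S.~Hanneke, A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{lhjg} X.~Li, A.~Han, J.~Jiang, J.~Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.
\bibitem{ahhm} N.~Alon, S.~Hanneke, R.~Holzman, S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
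\bibitem{sst} N.~Srebro, K.~Sridharan, A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem{breiman} L.~Breiman. Bagging predictors. \emph{Machine Learning} 24, 1996.
\bibitem{mccarthy} P.~J.~McCarthy. Pseudo-replication: Half samples. \emph{Review of the International Statistical Institute} 37, 1969.
\bibitem{larsen} K.~G.~Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.
\bibitem{montasser} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
\bibitem{gq} P.~Gao, J.~Qian. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.
\bibitem{acsz} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\bibitem{vovk} V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences} 56, 1998.
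\bibitem{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem{dudley} R.~M.~Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis} 1, 1967.
\end{thebibliography}

\appendix

\section{Supplementary Details on the NTP Setting}

\begin{proof}[Proof of Theorem~\ref{thm:ntp}]
The claim is trivial if $A_\gamma\ge B$, so assume $A_\gamma\le a$. For a token distribution $\mu$, let $\mu^\gamma$ be the distribution proportional to the weights
\[
w(t)=\big(\mu(t)-\max_{t'}\mu(t')+\gamma\big)_+ .
\]
If $t$ has margin $\gamma$, then $\mu^\gamma$ is the point mass at $t$. Let $\psi^\gamma$ apply this map to every output of $\psi$. We run the learner on $\Psi'=\Psi\cup\{\psi^\gamma:\psi\in\Psi\}$. We have $J(q_\psi)\le k\sum_iR^k_{\D_i}(\psi)$ and $J(q_{\psi^\gamma})\le B\sum_iE_i^\gamma(\psi)$. Hence the best loss of $\Psi'$ is at most $A_\gamma$.

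If $\|\mu-\mu'\|_\infty\le u$, the weights differ by at most $2u$ each. Both sets of weights have sum at least $\gamma$, so
\[
\|\mu^\gamma-(\mu')^\gamma\|_\infty\le(2u+2n_vu)/\gamma\le4n_vu/\gamma .
\]
The block loss is the minimum of $B$ and a sum of $k$ token losses, each $1/\epsilon$-Lipschitz. The block losses of $\Psi'$ therefore have sup-norm covering numbers $N(u)\le2(1+\Lambda'/u)^\Theta$, where $\Lambda'=4kn_v\Lambda/(\gamma\epsilon)$.

Dudley's bound~\cite{dudley} states that $r_s\le C_1s^{-1/2}\int_0^B\sqrt{\log N(u)}\,du$ for a universal $C_1$. For $u\le B$ we have $\log(1+\Lambda'/u)\le\log(1+\Lambda')+\log(B/u)$, and $\log(B/u)$ has mean $1$ on $[0,B]$. Jensen's inequality gives $r_s\le\sqrt{C_2d_\delta/s}$ for a universal $C_2\ge1$.

Apply Theorem~\ref{thm:main} with $s=\lceil64C_2d_\delta/\eta^2\rceil$. It gives $J(\widehat q)\le A_\gamma+23\eta a+C_3d_\delta/(\eta n)$. Take $\eta=\min\{1,\sqrt{d_\delta/(na)}\}$ and apply Theorem~\ref{thm:decomp}.
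\end{proof}

\section{Technical Appendices}

\subsection{Technical Preliminaries}

Throughout, $\kappa=1+\eta\le2$ and $\lambda=\log\kappa\ge\eta/\kappa$.

\paragraph{Separation}
For all $u\in\mathcal C$ and distinct blocks $y,y'$,
\begin{equation}\label{eq:sep}
u_y+u_{y'}\ge\log4>1 .
\end{equation}
By linearity it suffices to check $u=\phi(\mu)$. If either probability is clipped, that coordinate equals $B>\log4$. Otherwise use $\mu(y)\mu(y')\le1/4$. The same argument applies to single tokens, so any prediction of a uniform bit has expected loss at least $\log2$.

\paragraph{Rademacher Complexity}
The sequence $r_t$ is nonincreasing, because an average of $t$ terms is the mean of the averages over its subsets of any smaller fixed size. The sequence $tr_t$ is nondecreasing, by Jensen's inequality in the last sign. We set $tr_t=0$ for $t=0$. If $r_s\le\eta/8$, then
\begin{equation}\label{eq:offset}
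8tr_t-\eta t\le\eta s\qquad\text{for all integers }t\ge0 .
\end{equation}
Indeed, the left side is nonpositive for $t\ge s$, and at most $8sr_s$ for $t<s$.

Suppose that a class $\mathcal G$ has at most $2^K$ members, and that at each record its values lie in an interval of length $\omega$. Center each interval. Massart's lemma~\cite[Lemma~26.8]{ssbd} and the trivial bound give, for $p\ge2$,
\begin{equation}\label{eq:massart}
\Rad_s(\mathcal G)\le\frac\omega2\min\{1,\sqrt{2K/s}\}\le\frac\omega2\,(2K/s)^{1/p}.
\end{equation}

\paragraph{Exponential Moments}
For $x\in[0,1]$, convexity gives $e^{\lambda x}\le1+\eta x$ and $e^{-\lambda x}\le1-\eta x/\kappa$. Let $Z$ be a finite sum of variables in $[0,b]$ adapted to a filtration, and let $\widetilde Z$ be the sum of their conditional means given the past. Successive conditioning yields
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{\lambda Z-\eta\widetilde Z}{b}\Big)\le1,\qquad
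\E\exp\Big(\frac{\eta\widetilde Z/\kappa-\lambda Z}{b}\Big)\le1 .
\end{equation}
For independent summands, $\widetilde Z=\E Z$.

\subsection{Proof of Theorem~\ref{thm:decomp} (Error Decomposition)}

\begin{proof}
Fix a true trajectory and put $l_i=\phi_{\Delta z_i}(q(z_{i-1}))$. The sampled chain follows this trajectory with probability $\prod_iq(\Delta z_i\mid z_{i-1})$. Each token of $\Delta z_T$ has at least this marginal probability. Therefore
\begin{equation}\label{eq:pointwise}
\mathfrak L(\overline F_q(z_0),\Delta z_T)\le\min\Big\{B,\sum_i-\log q(\Delta z_i\mid z_{i-1})\Big\}\le\sum_il_i .
\end{equation}
For greedy decoding, suppose first that all $l_i<\log2$. Every true block, and hence every true token, then has probability above $1/2$. The decoder follows the true trajectory, and its final loss is at most $l_T$. If instead some $l_i\ge\log2$, the final loss is at most $B\le(B/\log2)\sum_il_i$. Take expectations.
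\end{proof}

\subsection{An Out-of-Bag Inequality}\label{app:oob}

For $v\in\mathcal C$, define
\[
\Omega(v)=\min_{g\in\mathcal C}\max_{y}(g_y-\kappa v_y)=\max_{\pi\in\mathcal P(\Y)}\min_{g\in\mathcal C}\ip{\pi}{g-\kappa v},\qquad \Phi_y(v)=\kappa v_y+\Omega(v).
\]
The two expressions for $\Omega$ agree by the minimax theorem for biaffine functions on compact convex sets. Let $\pi(v)$ attain the maximum over $\pi$.

\begin{lemma}[Amplified Matching]\label{lem:link}
Each $\Phi_y$ is convex on $\mathcal C$, and $0\le g(v)_y\le\Phi_y(v)\le2B$. For all $u,v\in\mathcal C$, with $\pi=\pi(v)$,
\[
\Phi_y(v)\le(1+2\eta)u_y+\kappa\ip{e_y-\pi}{v-u}-\eta(1-\pi_y).
\]
\end{lemma}

\begin{proof}
The function $\Omega$ is a maximum of affine functions of $v$, so $\Phi_y$ is convex. The definition of $g(v)$ gives $g(v)_y\le\Phi_y(v)$. Choosing $g=v$ gives $\Omega(v)\le0$, so $\Phi_y(v)\le\kappa B$.

Choosing $g=u$ gives $\Omega(v)\le\ip{\pi}{u-\kappa v}$. Hence
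\[
\Phi_y(v)\le\kappa\ip{e_y-\pi}{v}+\ip{\pi}{u}=\kappa u_y+\kappa\ip{e_y-\pi}{v-u}-\eta\ip{\pi}{u}.
\]
By~\eqref{eq:sep},
\[
1-\pi_y\le\sum_{y'\ne y}\pi_{y'}(u_y+u_{y'})\le u_y+\ip{\pi}{u}.
\]
Thus $-\eta\ip{\pi}{u}\le\eta u_y-\eta(1-\pi_y)$, which proves the claim.
\end{proof}

\begin{lemma}[Out-of-Bag Inequality]\label{lem:oob}
Suppose $r_s\le\eta/8$. Let $I$ be a finite set, let $x_{j,b}=(z_{j,b},y_{j,b})$ be records indexed by $j\in I$ and $b=\pm1$, and let $\sigma\mapsto\psi_\sigma$ be any map from $\{\pm1\}^I$ to $\Psi$. For uniform $\sigma$, put
\[
v^{j,b}=\E\big[\phi(q_{\psi_\sigma}(z_{j,b}))\mid\sigma_j=-b\big].
\]
Then
\[
\frac12\sum_{j,b}\Phi_{y_{j,b}}(v^{j,b})\le(1+2\eta)\,\E_\sigma\sum_{j\in I}\phi_{\psi_\sigma}(x_{j,\sigma_j})+\eta s .
\]
\end{lemma}

\begin{proof}
Define $u^{j,b}$ like $v^{j,b}$, but conditioned on $\sigma_j=b$. Both vectors lie in $\mathcal C$, and
\[
\sum_{b}u^{j,b}_{y_{j,b}}=2\,\E_\sigma\phi_{\psi_\sigma}(x_{j,\sigma_j}),\qquad
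v^{j,b}-u^{j,b}=2\,\E_\sigma\big[-b\sigma_j\,\phi(q_{\psi_\sigma}(z_{j,b}))\big].
\]
The distribution $\pi^{j,b}=\pi(v^{j,b})$ is determined by the records and by the map $\sigma\mapsto\psi_\sigma$. It does not depend on the realized $\sigma$. Draw blocks $y'_{j,b}\sim\pi^{j,b}$ independently of each other and of $\sigma$. Let $I_b=\{j:y'_{j,b}\ne y_{j,b}\}$, so that
\[
\E|I_b|=\sum_j\big(1-\pi^{j,b}_{y_{j,b}}\big).
\]
For each $b$, indices outside $I_b$ contribute zero to the following identity:
\[
\sum_j\ip{e_{y_{j,b}}-\pi^{j,b}}{v^{j,b}-u^{j,b}}
=2\,\E_{y'}\E_\sigma\sum_{j\in I_b}(-b\sigma_j)\big[\phi_{\psi_\sigma}(z_{j,b},y_{j,b})-\phi_{\psi_\sigma}(z_{j,b},y'_{j,b})\big].
\]
Fix $y'$, split the bracket into its two terms, and replace $\psi_\sigma$ in each by a supremum over $\Psi$. Each resulting expectation is a Rademacher sum on $|I_b|$ fixed records. The right side is therefore at most $4\,\E\big[|I_b|\,r_{|I_b|}\big]$.

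Apply Lemma~\ref{lem:link} to each triple $(y_{j,b},u^{j,b},v^{j,b})$ and sum. Since $\kappa\le2$,
\[
\sum_{j,b}\Phi_{y_{j,b}}(v^{j,b})\le2(1+2\eta)\,\E_\sigma\sum_j\phi_{\psi_\sigma}(x_{j,\sigma_j})+\sum_{b=\pm1}\E\big[8|I_b|\,r_{|I_b|}-\eta|I_b|\big].
\]
By~\eqref{eq:offset}, the last sum is at most $2\eta s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Depth-Free Oracle Inequality)}\label{app:main}

\begin{proof}
Put $\beta=(B/\eta)\log(4/\delta)$. Let $X$ denote all the paired records, and let $P_j$ be the common law of the two records in pair $j$. Each step $i$ contributes $n_0$ pairs with law $\D_i$. Define
\[
W=\sum_{i=1}^T\E_{(z,y)\sim\D_i}\Phi_y(\bar v(z)),\qquad
\widehat L=\E_\sigma\sum_{j=1}^M\phi_{\psi_\sigma}(X_{j,\sigma_j}).
\]
We bound $W$ by $\widehat L$, then $\widehat L$ by $A$, and finally $J(\widehat q)$ by $W$.

\emph{Step 1: from out-of-bag loss to population loss.}
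For the analysis only, draw a uniform sign vector $\zeta\in\{\pm1\}^M$ and a uniform ordering $j_1,\dots,j_M$ of the pairs, independently of each other and of $X$. Put $I_t=\{j_1,\dots,j_t\}$. Let $\E_t$ average over uniform signs $\sigma_j$ for $j\in I_t$, with $\sigma_j=\zeta_j$ held fixed for $j\notin I_t$. Define
\[
v_t(z)=\E_t\,\phi(q_{\psi_\sigma}(z)),\qquad
(z^t,y^t)=X_{j_t,-\zeta_{j_t}},\qquad
Z_t=\frac tM\,\Phi_{y^t}(v_{t-1}(z^t))\in[0,2B].
\]
We compute the conditional means of the $Z_t$ in two filtrations. Write $\theta_M=\sum_tt/M^2=(M+1)/(2M)\ge1/2$.

In the forward direction, let $\mathcal A_t$ be generated by $\zeta$, the ordering, all the records $X_{j,\zeta_j}$, and the records $X_{j,-\zeta_j}$ with $j\in I_t$. Then $Z_t$ is $\mathcal A_t$-measurable and $v_{t-1}$ is $\mathcal A_{t-1}$-measurable. Given $\mathcal A_{t-1}$, the record $(z^t,y^t)$ has law $P_{j_t}$. Thus
\[
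V:=\sum_t\E[Z_t\mid\mathcal A_{t-1}]=\sum_t\frac tM\,\E_{(z,y)\sim P_{j_t}}\Phi_y(v_{t-1}(z)).
\]
Given $X$ and the ordering, the mean of $v_{t-1}$ over $\zeta$ is $\bar v$. Convexity of $\Phi_y$ and uniformity of $j_t$ give
\begin{equation}\label{eq:fwd}
\E[V\mid X]\ge\theta_M\,n_0W .
\end{equation}

In the backward direction, let $\mathcal B_t$ be generated by $X$ and the pairs $(j_l,\zeta_{j_l})$ with $l>t$. These $\sigma$-fields increase as $t$ decreases, and $Z_t$ is $\mathcal B_{t-1}$-measurable. Given $\mathcal B_t$, the set $I_t$ and the signs outside it are fixed, and $(j_t,-\zeta_{j_t})$ is uniform on $I_t\times\{\pm1\}$. When this pair equals $(j,b)$, the vector $v_{t-1}(z^t)$ is the vector $v^{j,b}$ of Lemma~\ref{lem:oob} for $I=I_t$. The lemma gives
\[
\E[Z_t\mid\mathcal B_t]\le\frac1M\Big[(1+2\eta)\,\E_t\sum_{j\in I_t}\phi_{\psi_\sigma}(X_{j,\sigma_j})+\eta s\Big].
\]
After averaging over $\zeta$, the vector $\sigma$ is uniform and independent of $I_t$. Each $j$ lies in $I_t$ with probability $t/M$. Hence $V':=\sum_t\E[Z_t\mid\mathcal B_t]$ satisfies
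\begin{equation}\label{eq:bwd}
\E[V'\mid X]\le(1+2\eta)\,\theta_M\widehat L+\eta s .
\end{equation}

Apply~\eqref{eq:mgf} to $Z=\sum_tZ_t$ with $b=2B$, using the first inequality in the backward filtration and the second in the forward one. The Cauchy--Schwarz inequality eliminates $Z$:
\[
\E\exp\Big(\frac{\eta}{4B}\,(V/\kappa-V')\Big)\le1 .
\]
By Jensen's inequality, the same holds with $V$ and $V'$ replaced by their conditional means given $X$. Markov's inequality then gives $\E[V\mid X]\le\kappa(\E[V'\mid X]+4\beta)$ with probability at least $1-\delta/4$. On this event, \eqref{eq:fwd} and~\eqref{eq:bwd} yield
\begin{equation}\label{eq:s1}
n_0W\le\kappa\big[(1+2\eta)\widehat L+2\eta s+8\beta\big].
\end{equation}

\emph{Step 2: comparison with the best predictor.}
Let $\psi^\star$ attain $A$. Each $\psi_\sigma$ minimizes the loss on its half-sample, so
\[
\widehat L\le\sum_j\tfrac12\big[\phi_{\psi^\star}(X_{j,+1})+\phi_{\psi^\star}(X_{j,-1})\big].
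\]
The right side is a sum of independent variables in $[0,B]$, with total mean $n_0A$. The first inequality in~\eqref{eq:mgf}, Markov's inequality and $\lambda\ge\eta/\kappa$ give, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:s2}
\widehat L\le\kappa(n_0A+\beta).
\end{equation}

\emph{Step 3: selection.}
Condition on $X$, which fixes $\nu$ and $W$. Lemma~\ref{lem:link} gives $\E_\nu J(q)\le W$. For each fixed $q$, the variable $\widehat J(q)$ is a sum of independent terms in $[0,B]$, with total mean $n_0J(q)$. Let $\Xi=\E_\nu e^{-\lambda\widehat J(q)/B}$ be the normalizing constant of the selection step. The second inequality in~\eqref{eq:mgf} gives
\[
\E\Big[\Xi\exp\Big(\frac{\eta n_0J(\widehat q)}{\kappa B}\Big)\Big]
=\E_\nu\E\exp\Big(\frac{\eta n_0J(q)/\kappa-\lambda\widehat J(q)}{B}\Big)\le1 .
\]
Jensen's inequality gives $-\log\Xi\le\lambda\E_\nu\widehat J(q)/B$. So, with probability at least $1-\delta/4$,
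\[
\eta n_0J(\widehat q)/\kappa\le\lambda\,\E_\nu\widehat J(q)+\eta\beta .
\]
The variable $\E_\nu\widehat J(q)$ is also a sum of independent terms in $[0,B]$, with total mean at most $n_0W$. By~\eqref{eq:mgf}, $\lambda\E_\nu\widehat J(q)\le\eta n_0W+\eta\beta$ with probability at least $1-\delta/4$. On both events,
\begin{equation}\label{eq:s3}
n_0J(\widehat q)\le\kappa(n_0W+2\beta).
\end{equation}

Finally, combine \eqref{eq:s1}, \eqref{eq:s2} and~\eqref{eq:s3}. With probability at least $1-\delta$,
\[
n_0J(\widehat q)\le\kappa^3(1+2\eta)\,n_0A+2\kappa^2\eta s+\big[\kappa^3(1+2\eta)+8\kappa^2+2\kappa\big]\beta .
\]
The function $(1+\eta)^3(1+2\eta)$ is convex on $[0,1]$ with endpoint values $1$ and $24$, so it is at most $1+23\eta$. The right side is thus at most $(1+23\eta)n_0A+8\eta s+60\beta$. Divide by $n_0$ and use $n_0\ge n/5$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:ood} and~\ref{cor:shift}}

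\begin{proof}[Proof of Corollary~\ref{cor:ood}]
The hypotheses give $8r_s\le\eta\le1$, $A\le s/n$ and $B\log(4/\delta)/\eta\le\eta s$. Hence~\eqref{eq:main} is at most $A+(23+40+300)\eta\tau$. Apply Theorem~\ref{thm:decomp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
A trajectory that meets $\mathcal N_\rho$ has final loss at most $B$. By~\eqref{eq:pointwise}, the other trajectories contribute at most
\[
\sum_{(z,y)\notin\mathcal N_\rho}\ \sum_{i=1}^T\D_i(z,y)\,\phi_y(\widehat q(z))\le\rho\sum_{i=1}^{T'}\E_{Q_i}\phi_y(\widehat q(z)).
\]
Theorem~\ref{thm:main} bounds the last sum by $U$, on an event that depends on neither the target nor $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (Minimax Final-Task Risk)}

\begin{proof}[Proof of (i)]
By~\eqref{eq:compare} we may take $s=\lceil d(8/\eta)^p\rceil\le2d(8/\eta)^p$. The learner does not depend on $\delta$, so we may integrate the tail bound of Corollary~\ref{cor:shift}. Since $1/\eta\le d\eta^{1-p}$, this gives
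\[
\E R_\D(\overline F_{\widehat q})\le\rho\big(a+23\eta a+C'd\eta^{1-p}/n\big),
\]
where $C'$ depends only on $p$ and $B$. For the stated $\eta$, read as $1$ when $a=0$, both $\eta a$ and $d\eta^{1-p}/n$ are at most $\mathcal E_p(a,d,n)$.
\end{proof}

\begin{proof}[Proof of (ii)]
The first step computes a masked parity, and the later steps copy it. Set
\[
c_0=\frac1{12B^p},\qquad
\Delta=c_0\max\Big\{\frac dn,\ a^{1-1/p}\Big(\frac dn\Big)^{1/p}\Big\},\qquad
\xi=\frac{\Delta}{a+\Delta}\in(0,1],
\]
\[
\alpha=\frac{a+\Delta}{\log2},\qquad
\theta=2^{\xi-1}\in(1/2,1],\qquad
K=\Big\lceil\frac{n\alpha}{\log2}+\log_2\frac2\xi\Big\rceil .
\]
The hypotheses give $\rho\Delta\le c_0\le1/12$, so $\rho\alpha<1$.

\emph{Construction.}
Let $\V=\{0,1,\#\}$ and $m=K+k+2$. Arithmetic on bits is over $\mathbb F_2$. For $w\in\mathbb F_2^K$, define $\psi_w$ as follows.
\begin{itemize}
\item If the state ends in a bit, every column is the point mass at that bit.
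\item If the state ends in $\#$, read its first $K+1$ tokens as $(u,x)\in\mathbb F_2\times\mathbb F_2^K$, treating any $\#$ as $0$. The first $k-1$ columns are point masses at $0$. The last gives probability $\theta$ to $u+\ip wx$ and $1-\theta$ to the other bit.
\end{itemize}
In instance $w$, the ground-truth rule is the argmax of $\psi_w$. A \emph{hard} prompt is $u\,x\,0^k\,\#$ with $(u,x)$ uniform, and the \emph{idle} prompt is $0^m$. A training prompt is hard with probability $\alpha$, and a target prompt is hard with probability $\rho\alpha$. Otherwise the prompt is idle. The laws $Q_i$ and $\D_i$ are the resulting step marginals. The target prompt law is at most $\rho$ times the training prompt law, so $\D_i\le\rho Q_i$.

The predictor $\psi_w$ incurs loss only on the last token of the first step of a hard prompt. Therefore
\[
k\sum_iR_{Q_i}(\psi_w)=\alpha\log(1/\theta)=(a+\Delta)(1-\xi)=a .
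\]

\emph{Complexity.}
At any record, the values $kf_{\psi_w}$ lie in an interval of length
\[
\omega=\min\{B,-\log(1-\theta)\}+\log\theta .
\]
We claim that $\omega\le2B\xi$. For $\xi\ge1/2$ this follows from $\omega\le B$. For $\xi\le1/2$, use $\omega\le\log(\theta/(1-\theta))$. As a function of $\xi$, this vanishes at $0$ and has derivative $\log2/(1-\theta)\le\log2/(1-2^{-1/2})<2\log4<2B$.

Next, $n\alpha/\log2=n\Delta/(\xi\log^22)$ and $2+\log_2(1/\xi)\le3/\xi$, so $K\le3(n\Delta+1)/\xi$. Also $n\Delta\xi^{p-1}\le c_0d$. If $\Delta=c_0d/n$, this follows from $\xi\le1$. Otherwise it follows from $\xi\le\Delta/a$ and $n\Delta^p/a^{p-1}=c_0^pd$. Hence
\[
2K(B\xi)^p\le6B^p(c_0d+1)\le d .
\]
By~\eqref{eq:massart}, $k\Rad_s(\F)\le B\xi(2K/s)^{1/p}\le(d/s)^{1/p}$. All conditions in~\eqref{eq:family} hold.

\emph{Risk.}
Draw $w$ uniformly. The mask $u$ leaves the window after the first step. On a hard trajectory, all later records are functions of $(x,u+\ip wx)$, which is uniform whatever $w$ is. Thus $S_2,\dots,S_T$ carry no information about $w$. The sample $S_1$ reveals $\ip wx$ for $n'\sim\operatorname{Bin}(n,\alpha)$ vectors $x$. A fresh $x$ lies in their span with probability at most
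\[
\E\,2^{n'-K}=2^{-K}(1+\alpha)^n\le2^{-K}e^{n\alpha}\le\xi/2 .
\]
Outside the span, $u+\ip wx$ is a uniform bit given the data, the prompt and the learner's randomness. Since $T\ge2$, the answer consists of $k$ copies of this bit. Each column therefore has expected loss at least $\log2$, by~\eqref{eq:sep}. The risk, averaged over $w$, is at least
\[
\rho\alpha(1-\xi/2)\log2=\rho(a+\Delta/2)\ge\rho\big(a+\tfrac{c_0}{4}\,\mathcal E_p(a,d,n)\big).
\]
Some $w$ attains at least this average. A greedy decoder $F_{\psi_{w'}}$ returns point masses on $k$ copies of one bit. Its expected loss outside the span is $B/2$ in place of $\log2$, which proves the remaining claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc} (Zero Discrepancy)}

\begin{proof}
We arrange that a wrong hypothesis pays a small loss on many training records, while the same risk may come from a large loss on a few target records. Put
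\[
K=nT+1,\qquad m=T+K+4,\qquad \gamma=\min\Big\{\frac\epsilon T,\ \Big(\frac d{2K}\Big)^{1/p}\Big\},\qquad\V=\{0,1,\#\}.
\]

\emph{Construction.}
Fix $w\in\mathbb F_2^K$. Call a state \emph{$w$-flagged} if its first $\#$ is immediately followed by a bit string $c\,x\,b$, with $c,b\in\mathbb F_2$ and $x\in\mathbb F_2^K$, such that
\[
\big(c=0\text{ and }b\ne\ip wx\big)\qquad\text{or}\qquad\big(c=1,\ x\ne w\text{ and }x_1=w_1\big).
\]
If the state begins with $\#$, then $\psi_w$ outputs $w_1$ with probability one. Otherwise it copies the last token, reading $\#$ as $0$. The copied bit has probability $e^{-\gamma}$ on $w$-flagged states and probability one on the others. Any remaining mass goes to the other bit.

In instance $w$, the ground-truth rule is the argmax of $\psi_w$. The laws $Q_i$ are the step marginals for the prompts $0^T\,\#\,0\,x\,\ip wx\,0$, with $x$ uniform. The target prompt is
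\begin{itemize}
\item $0^T\,\#\,1\,w\,0\,0$, with probability $1/2$;
\item the \emph{query} $0^{i-1}\,\#\,0^{m-i}$, with probability $\gamma/(2B)$ for each $i=1,\dots,T$;
\item $0^m$ otherwise.
\end{itemize}
This is a valid distribution because $T\gamma\le\epsilon<B$.

\emph{Discrepancy.}
For a prompt beginning with $0^T\#$, the marker and the string after it stay in the window during all $T$ steps. The marker is never the first token, and every true output is $0$. On query $i$, the marker is the first token exactly at step $i$. Before that step it is followed by zeros, so no hypothesis flags the state. After that step the output $w_1$ is copied to the end. Hence, for every $w'$ and $i$,
\begin{align*}
R_{Q_i}(\psi_{w'})&=\gamma\Pr_x[\ip{w'}x\ne\ip wx]=\frac\gamma2\,\ind\{w'\ne w\},\\
R_{\D_i}(\psi_{w'})&=\frac\gamma2\,\ind\{w'\ne w,\ w'_1=w_1\}+\frac{\gamma}{2B}\cdot B\,\ind\{w'_1\ne w_1\}=\frac\gamma2\,\ind\{w'\ne w\}.
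\end{align*}
All discrepancies vanish, and $\psi_w$ has zero risk.

\emph{Complexity.}
Write each loss function as the sum of its parts on states that begin with $\#$ and on the other states. The first parts form a class of two functions with values in $[0,B]$. Its complexity is at most $B/(2\sqrt s)\le\frac12(d/s)^{1/p}$. On the other states, the copied bit has loss $0$ or $\gamma$. Every other token has probability at most $1-e^{-\gamma}\le\epsilon$, so its loss is $B$ for all $w$. By~\eqref{eq:massart}, the second parts have complexity at most $\frac\gamma2(2K/s)^{1/p}\le\frac12(d/s)^{1/p}$. Adding the two bounds gives $\Rad_s(\F)\le(d/s)^{1/p}$.

\emph{Risk.}
Draw $w$ uniformly. The data reveal $\ip wx$ for $nT$ independent uniform vectors $x$, and nothing else about $w$. Each nonempty subset of these vectors has a uniform sum. So the first coordinate vector lies in their span with probability at most $2^{nT-K}=1/2$. When it does not, $w_1$ is uniform given the data, and every query has expected loss at least $\log2$. The queries have total probability $T\gamma/(2B)$. The risk, averaged over $w$, is therefore at least $T\gamma\log2/(4B)$. Finally, $2K\le4nT$ and $4^{-1/p}\ge1/2>\epsilon$ give
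\[
T\gamma\ge\epsilon\min\big\{1,\ T^{1-1/p}(d/n)^{1/p}\big\}.\qedhere
\]
\end{proof}

\end{document}
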